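# Selecting Variables Instead of Weighting Them Costs the MMD Test a Factor $p^{1/10}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized maximum mean discrepancy (MMD) learns a real weight for each of $p$ variables and then runs an unweighted two-sample test on the variables with large weights. We ask how much efficiency is lost in passing from weights to a subset. We consider the Gaussian kernel and bounded, nondegenerate variables, with arbitrary dependence and arbitrary alternatives. In the sense of Pitman efficiency, the best subset needs at most $O(p^{1/10})$ times as many observations as any weight vector, and weights on the regularization path attain this order. The factor becomes polylogarithmic under quadrant dependence. The good subset, however, need not consist of the largest weights: thresholding can lose any fixed power of $p$, for all tuning parameters at once. Our main tool is a dimension-free bound on the weighted MMD, at complex weights, by the MMDs of unweighted subsets.

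## 1 Introduction

The MMD test (Gretton et al., 2012) compares two samples through their kernel mean embeddings. Irrelevant variables reduce its power, and there are two standard remedies. One can restrict the kernel to a subset of the variables (Song et al., 2007), or give every variable its own weight (Sutherland et al., 2017). The paper *Regularized Maximum Mean Discrepancy for Variable Selection*, cited below as rMMD, combines the two. It maximizes a ridge-penalized weighted MMD over a simplex and tunes the penalty by the estimated power of the weighted test. Its Algorithm 1 then discards the weights and tests on the selected variables.

**Motivation**. In this procedure, the test that is tuned differs from the test that is run. A subset is easier to interpret than a weight vector, but it forces all retained variables to share one length scale. If a weighted test is powerful, must some unweighted subset be almost as powerful? If so, does thresholding find it?

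**Our approach**. We compare tests by the sample sizes they need against the same local alternatives. Up to constants, this size is the null standard deviation of the statistic divided by the population squared MMD. A complex-analytic argument bounds the curvature of the MMD, as a function of the weights, by the largest MMD of a subset. This lets us round the weights at random, one scale at a time, while tracking both signal and noise.

**Related work**. Kernel selection methods commonly convert weights to a subset by keeping the largest weights (Chen et al., 2017), the support (Liu & Ruan, 2020), or the weights above a data-driven threshold (Mitsuzawa et al., 2023). The theory in rMMD concerns the estimation and computation of the weights. Liu & Ruan (2024) study both subset and weighted dependence maximization and show that each can miss essential variables. Wang et al. (2023) prove approximation ratios for a sparse quadratic subproblem of MMD selection, in which the selected variables keep real coefficients. These two papers are the closest to ours. We know of no earlier bound on what the MMD test loses when its weights must be equal.

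We use randomized rounding (Raghavan & Thompson, 1987), Lindeberg's replacement method, and the grouping effect of the ridge penalty (Zou & Hastie, 2005). Our Lemma 2 is similar in spirit to the dimension-free discretization inequalities for polynomials of Becker et al. (2025), and to the embeddings under summable weights of Hefter & Ritter (2015).

**Contributions**. **(a)** We determine the worst-case price of selection: it is of exact order $p^{1/10}$. **(b)** We show that the price is polylogarithmic under quadrant dependence, which covers independent variables and Gaussian copulas. **(c)** We show that the MMD itself can be rounded at a dimension-free cost, and find how this cost grows as the bandwidth shrinks. This fails for the Laplacian kernel. **(d)** We show that thresholding can lose any fixed power of $p$, even when both the weights and the best subset have bounded sample cost.

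## 2 Methodology

### 2.1 Preliminary on weighted MMD

Let $F\ne G$ be distributions on $[-1,1]^p$, and put $P=(F+G)/2$ and $\mu=F-G$. For $v\in[0,\infty)^p$, define

$$k_v(x,x')=\exp\Big\{-\sum_{r=1}^p v_r(x_r-x_r')^2\Big\},\qquad M(v)=\iint k_v\,d\mu\,d\mu .$$

Weights lie in $\Omega=\{w\ge0:\sum_r w_r=p\}$, and the squared weighted MMD at bandwidth $\gamma$ is $M(w/\gamma)$. For $\lambda>0$, the original and accelerated programs of rMMD are

$$\min_{w\in\Omega}\ -M(w/\gamma)+\lambda\|w\|_2^2, \tag{1}$$

$$\min_{w\in\Omega}\ -g^\top w+\lambda\|w\|_2^2,\qquad g=\gamma^{-1}\nabla M(\mathbf 1/\gamma). \tag{2}$$

Their sample versions replace $M$ by the usual unbiased estimator $\widehat M$.

Let $\bar g$ be the mean entry of $g$. The solution of (2) is $\mathbf 1+(g-\bar g\mathbf 1)/(2\lambda)$ whenever this vector is nonnegative. This gives the following *two-level property*. If $g$ takes exactly two values, then every $w\in\Omega$ that is constant on the level sets of $g$, and larger where $g$ is larger, solves (2) for some $\lambda$.

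The unweighted test on a subset $S$, with bandwidth $1/t$, corresponds to $v=t\mathbf 1_S$.

### 2.2 The price of selection

Fix a level $\alpha$ and a target power $\beta$, with $0<\alpha<\beta<1$. Draw $n$ observations from each of $P\pm\frac12\sqrt{\tau/n}\,\mu$. Reject when $n\widehat M(v)$ exceeds the $(1-\alpha)$-quantile of its limit law under $\tau=0$.

Let $\tau(v)$ be the infimum of those $\tau$ for which the power has limit at least $\beta$ as $n\to\infty$. Detecting a small difference $\theta\mu$ thus takes about $\tau(v)/\theta^2$ observations per group, and ratios of $\tau$ are Pitman relative efficiencies. We set

$$\tau_{\rm sub}=\inf_{S\neq\emptyset,\ t>0}\tau(t\mathbf 1_S),\qquad M_{\rm sub}=\sup_{S,\ t>0}M(t\mathbf 1_S).$$

The *price of selection* for $w$ is $\tau_{\rm sub}/\tau(w/\gamma)$. The subset may use any bandwidth. We count only the test sample, and not the data used to choose $w$ or $S$.

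### 2.3 Rounding the weights

The following rule depends only on the weights and on $B=p/\gamma$. It preserves the MMD up to a constant, and it is the first step toward preserving power.

**Algorithm 1** (rounding with a random bandwidth)

**Require:** $u=w/\gamma$ and $K=2\sqrt2\,e^4(2+\sqrt{B+4})$.

1. Put each $r$ in $S$ independently with probability $Ku_r/(1+Ku_r)$.
2. Draw an independent standard Cauchy variable $\xi$ and set $T=8\xi^2+2B+8$.

**Ensure:** the subset $S$ and the bandwidth $1/T$.

## 3 Theoretical Properties

**Assumption 1.** $\gamma=p/B$ for a fixed $B>0$.

**Assumption 2.** $\operatorname{Var}_P(X_r)\ge c_0>0$ for every $r$.

**Assumption 3.** Under $P$, every pair of variables is quadrant dependent (Lehmann, 1966). That is, $P(X_r\le x,X_{r'}\le y)-P(X_r\le x)P(X_{r'}\le y)$ does not change sign as $(x,y)$ varies. The sign may depend on the pair.

Assumption 2 says that the variables are on comparable scales. Under it, the common choice $\gamma=\mathbb E\|X-X'\|_2^2$ has order $p$, as in Assumption 1. Assumption 3 holds for independent variables, for all binary data and for all Gaussian copulas. The main theorem does not use it.

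Constants $c,C>0$ may depend on $\alpha,\beta,B,c_0$, but never on $p$, $F$, $G$ or $w$.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(i) Under Assumption 2, every $w\in\Omega$ satisfies*

$$\tau_{\rm sub}\le C\Big(\frac{p^2}{\|w\|_2^2}\Big)^{1/10}\tau(w/\gamma)\le Cp^{1/10}\,\tau(w/\gamma).$$

*(ii) For all large $p$, there are $F,G$ satisfying Assumption 2 with $c_0=1/16$, and a $\lambda>0$, such that the solution $w$ of (2) satisfies*

$$\tau_{\rm sub}\ge c\,p^{1/10}\,\tau(w/\gamma).$$

The ratio $p^2/\|w\|_2^2$ is the effective number of weighted variables. The value of the ridge term therefore bounds the price of selection.

**Theorem 2.** *Under Assumptions 1–3, with $p\ge2$, every $w\in\Omega$ satisfies $\tau_{\rm sub}\le C(\log p)^3\,\tau(w/\gamma)$. The price can be at least $c\sqrt{\log p}$ even when $P$ is uniform on $\{-1,1\}^p$.*

For the MMD itself, no condition on variances or dependence is needed.

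**Theorem 3.** *Under Assumption 1, Algorithm 1 satisfies $\mathbb E\,M(T\mathbf 1_S)\ge e^{-KB}M(w/\gamma)$. The supremum $\Gamma(B)$ of $M(w/\gamma)/M_{\rm sub}$ over all $p,F,G,w$ satisfies*

$$\log\Gamma(B)\asymp B^{3/2}\qquad(B\to\infty).$$

*For the Laplacian kernel $\exp\{-(\sum_r v_r(x_r-x_r')^2)^{1/2}\}$, the corresponding supremum is infinite for every $B$, already when $p=3$.*

The last result shows that these guarantees do not extend to thresholding.

**Theorem 4.** *Fix an integer $q\ge1$ and suppose Assumption 1 holds. For infinitely many $p$, there are $F,G$ satisfying Assumption 2 with $c_0=1/3$ and Assumption 3, for which the following hold with constants that may depend on $q$.*

*(i) $\tau_{\rm sub}\le C$. Moreover, each of (1) and (2) has, for a suitable $\lambda$, a solution with $\tau(w/\gamma)\le C$.*

*(ii) Let $w$ solve (1), (2) or either sample version, for any $\lambda>0$. Then every nonempty set $S=\{r:w_r>\theta\}$ and every $t>0$ satisfy $\tau(t\mathbf 1_S)\ge c\,p^{q/4}$.*

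## 4 Examples

Below, $\epsilon_1,\epsilon_2,\dots$ are independent uniform signs, and $U$ is the uniform law on $\{-1,1\}^p$.

**Example 1 (for Theorem 1(ii)).** Split the variables into a block $A$ of size $m=\lceil p^{3/5}\rceil$ and its complement $D$. Put $\delta=m^{-1/3}$. Let $P_\pm$ be the law of $(a_{r,\pm}\epsilon_r)_{r\le p}$, where

$$a_{r,\pm}^2=\frac{1\pm1/2}{16}\quad(r\in A),\qquad a_{r,\pm}^2=\frac{1\mp\delta/2}{16}\quad(r\in D).$$

Let $\eta(x)$ be the product of the averages of $x$ over $A$ and over $D$. Define

$$F,G=(1-p^{-1/2})\,\frac{P_++P_-}{2}+p^{-1/2}(1\pm\eta)\,U .$$

The two groups differ in the correlation between the blocks within a small subpopulation. In the rest of the population, a hidden factor inflates one block while deflating the other.

Weights whose block totals have ratio $\delta$ cancel this factor. A subset can achieve the same ratio only by discarding most of $D$, which leaves fewer variables to average over. The proof shows that, after a common normalization, the signal-to-noise ratio has order at least $p^{3/10}$ for these weights and at most $p^{1/5}$ for every subset.

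**Example 2 (for Theorem 4).** Let $Z_1,\dots,Z_q$ be independent and uniform on $[-1,1]$, independent of the signs. Let $P$ be the law of the vector consisting of $\epsilon_1,\dots,\epsilon_q$ and $d$ copies of each $Z_i$, so that $p=q(d+1)$. Put

$$F,G=\Big(1\pm\prod_{i\le q}\epsilon_iZ_i\Big)P.$$

A good subset keeps one copy of each $Z_i$. The ridge penalty gives all copies the same weight, so a threshold keeps all of them or none.

## 5 Conclusion

Replacing the weights of a Gaussian MMD test by the best subset multiplies the required sample size by order $p^{1/10}$ in the worst case. Replacing them by a threshold set admits no polynomial bound, so the power of a weight vector does not certify the power of the variables it selects. We have not optimized the constants. The exact power of the logarithm in Theorem 2 remains open, as does the cost of finding a near-best subset from data.

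## A Appendix

### A.1 Auxiliary lemmas

Let $\phi$ be the feature map of $k_v$, and write $\phi_\nu=\int\phi\,d\nu$. Let $\mathcal C_v$ be the covariance operator of $\phi(X)$ under $P$, and let $\sigma(v)$ be its Hilbert–Schmidt norm. Equivalently, $\sigma(v)$ is the $L^2(P\otimes P)$ norm of $k_v$ after centering in both arguments. Double centering is an orthogonal projection, so $\sigma\le1$.

Under Assumption 2, $\sigma(v)>0$ for $v\ne0$, and we put

$$J(v)=M(v)/\sigma(v),\qquad J_{\rm sub}=\sup_{S\ne\emptyset,\ t>0}J(t\mathbf 1_S).$$

Then $0<M_{\rm sub}\le J_{\rm sub}\le4$. The last bound follows from Cauchy–Schwarz and $|d\mu/dP|\le2$.

**Lemma 1.** *We have $c/J(v)\le\tau(v)\le C/J(v)$, with constants depending only on $\alpha$ and $\beta$.*

*Proof.* The statistic $n\widehat M$ equals $n\|\bar\phi_X-\bar\phi_Y\|^2$ minus the traces of the two unbiased sample covariance operators. The features are bounded, and both sampling laws are at most $2P$ and converge to $P$ in total variation. The Hilbert space central limit theorem therefore gives the standard limit (cf. Gretton et al., 2012)

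$$n\widehat M\Rightarrow\|Z+\sqrt\tau\,\phi_\mu\|^2-\mathbb E\|Z\|^2,\qquad Z\sim N(0,2\mathcal C_v).$$

After division by $2\sigma(v)$, this limit is $Q+\Delta$. Here $Q$ is the null limit, with mean $0$ and variance $2$. The variable $\Delta$ is normal, with mean $x=\tau J(v)/2$ and variance at most $4x$.

The critical value $q_\alpha$ of $Q$ is at most $\sqrt{2/\alpha}$. By Chebyshev's inequality, the power exceeds $\beta$ once $x\ge C$.

Conversely, Carbery & Wright (2001) show that $\Pr(|\pi|\le\varepsilon)\le C\sqrt\varepsilon$, with $C$ absolute, for every polynomial $\pi$ of degree at most two in Gaussian variables with $\mathbb E\pi^2\ge1$. The bound passes to $L^2$ limits. It shows that our limit laws have no atoms. Applied to $Q-q_\alpha$, it bounds the power by

$$\alpha+C\sqrt\varepsilon+(x^2+4x)/\varepsilon^2.$$

This is below $\beta$ if first $\varepsilon$ and then $x$ are small enough. $\square$

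The formula for $M$ defines an entire function on $\mathbb C^p$.

**Lemma 2.** *Let $R,H\ge0$, and put*

$$a=2H+2,\qquad a_1=\sqrt{R+a^2},\qquad K=K(R,H)=2\sqrt2\,e^{2a}(a+a_1).$$

*Let $T=2(a^2\xi^2+a_1^2)$, with $\xi$ standard Cauchy. Suppose $v=u+h$, where $u\in[0,R]^p$, $h\in\mathbb C^p$ and $\|h\|_\infty\le H$. Then*

$$|M(v)|\le\sum_S\Big(\prod_{r\in S}K|v_r|\Big)\,\mathbb E\,M(T\mathbf 1_S)\le e^{K\|v\|_1}M_{\rm sub}.$$

*Proof.* Let $\mathcal H_t$ be the complex reproducing kernel Hilbert space of $e^{-t(x-x')^2}$ on $\mathbb R$. The functions $\sqrt{(2t)^j/j!}\,x^je^{-tx^2}$, $j\geq0$, form an orthonormal basis (Steinwart et al., 2006).

Expand $f_\zeta(x)=e^{-\zeta x^2}$ in this basis. The map $\zeta\mapsto f_\zeta\in\mathcal H_t$ is holomorphic on $|\zeta-t|<t$, and

$$\|f_\zeta\|^2=\sum_{j\ge0}\binom{2j}{j}4^{-j}|1-\zeta/t|^{2j}=\frac{t}{\sqrt{2t\operatorname{Re}\zeta-|\zeta|^2}} .$$

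In particular,

$$\|f_\zeta\|\le t^{1/4}\quad\text{if }\operatorname{Re}\zeta\ge1\text{ and }\operatorname{Re}\zeta+(\operatorname{Im}\zeta)^2\le t, \tag{3}$$

because these conditions give $|\zeta|^2\le t\operatorname{Re}\zeta$.

For $z\in\mathbb C$, define

$$\psi_{r,z}(x,x')=e^{-z(x^2+x'^2)}\big(e^{-v_r(x-x')^2}-1\big),\qquad I_S(z)=\iint\prod_{r\in S}\psi_{r,z}(x_r,x_r')\,d\mu\,d\mu .$$

Expanding the product that defines $k_v$ gives $M(v)=\sum_SI_S(0)$. We first bound $I_S$ on the line $\operatorname{Re}z=a$, and then move to $z=0$.

Let $z=a+iy$ and $t=2(y^2+a_1^2)=2|a+a_1-z|^2$. Any $\zeta$ within distance $1$ of the segment $[z,z+2v_r]$ satisfies

$$1\le\operatorname{Re}\zeta\le2R+2a-1,\qquad|\operatorname{Im}\zeta|\le|y|+a-1.$$

So (3) applies, and Cauchy's estimate gives $\|f_{z+2v_r}-f_z\|\le2|v_r|t^{1/4}$.

In the rotated coordinates $(x\pm x')/\sqrt2$, the function $\psi_{r,z}$ is $f_z\otimes(f_{z+2v_r}-f_z)$. The norm of $\mathcal H_t\otimes\mathcal H_t$ is rotation invariant because its kernel is. Hence $\|\psi_{r,z}\|\le2|v_r|\sqrt t$.

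Now take tensor products over $r\in S$. Integration against $\mu\otimes\mu$ is a functional of norm $M(t\mathbf 1_S)$ on the product space, so

$$|I_S(z)|\le M(t\mathbf 1_S)\prod_{r\in S}\big(2\sqrt2\,|v_r|\,|a+a_1-z|\big).$$

The function $\Psi(z)=e^{2|S|z}I_S(z)/(a+a_1-z)^{|S|}$ is holomorphic near the half-plane $\operatorname{Re}z\le a$. It is bounded there, since $x_r^2+x_r'^2\le2$ on the cube. Poisson's formula gives $\Psi(0)=\mathbb E\,\Psi(a+ia\xi)$. Therefore

$$|I_S(0)|\le\mathbb E\,M(T\mathbf 1_S)\prod_{r\in S}K|v_r|.$$

Sum over $S$ and use $\prod_r(1+K|v_r|)\le e^{K\|v\|_1}$. $\square$

Take $H=1$ and apply Cauchy's estimate to $z\mapsto M(v+zh/\|h\|_1)$ on the unit disc. For $v\in[0,R]^p$ and $h\in\mathbb R^p$, this gives

$$|h^\top\nabla^2M(v)\,h|\le2e^{K(R,1)(\|v\|_1+1)}M_{\rm sub}\,\|h\|_1^2. \tag{4}$$

We next describe the noise. Let $X,X'$ be independent with law $P$. Write $\bar X=X-\mathbb EX$ and $\Sigma=\operatorname{Cov}(X)$. Define two seminorms on $\mathbb R^p$ by

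$$N(v)^2=\mathbb E\Big(\sum_rv_r\bar X_r\bar X_r'\Big)^2=\sum_{r,r'}v_rv_{r'}\Sigma_{rr'}^2,\qquad W(v)^2=\operatorname{Var}\Big(\sum_rv_r\bar X_r^2\Big).$$

They satisfy $N(v)\le\|v\|_1$ and $W(v)\le2\|v\|_1$. On the nonnegative orthant, $N$ is nondecreasing in each coordinate, and Assumption 2 gives $N(v)\ge c_0\|v\|_2$.

**Lemma 3.** *For $v\ge0$, we have $\sigma(v)\le2N(v)+W(v)^2$. If also $\|v\|_1\le R$, then $N(v)+W(v)^2\le C_R\,\sigma(v)$.*

*Proof.* Take any $R\ge\|v\|_1$. Put $Y=\sum_rv_r\bar X_r^2\in[0,4R]$, define $Y'$ likewise, and put $L=\sum_rv_r\bar X_r\bar X_r'$. Since $Y+Y'-2L\in[0,4R]$, the mean value theorem gives

$$k_v(X,X')=e^{-Y}e^{-Y'}+2\Theta L,\qquad e^{-8R}\le\Theta\le1 .$$

After double centering, the first term has norm $\operatorname{Var}(e^{-Y})$. Thus

$$|\sigma-\operatorname{Var}(e^{-Y})|\le2N,\qquad e^{-8R}W^2\le\operatorname{Var}(e^{-Y})\le W^2 .$$

It remains to bound $N$ by $\sigma$. As $L$ is already doubly centered,

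$$\sigma N\ge\mathbb E[k_vL]=\sum_rv_r\big(\mathbb E\,e^{-Y}\bar X_r\big)^2+2\,\mathbb E[\Theta L^2]\ge2e^{-8R}N^2.\qquad\square$$

**Lemma 4.** *If $v\ge0$ and $\|v\|_1\le R$, then*

$$M(v)\le C_R\,J_{\rm sub}\big\{N(v)+W(v)^2+\|v\|_\infty^{1/2}\big\}.$$

*Proof.* We may assume $t=\|v\|_\infty>0$. Let $V_r\in\{0,t\}$ be independent with means $v_r$. Then $V$ has the form $t\mathbf 1_S$, and $\sum_r\operatorname{Var}V_r\le tR$. Since $N^2$ and $W^2$ are quadratic forms,

$$\mathbb EN(V)^2\le N(v)^2+tR,\qquad\mathbb EW(V)^2\le W(v)^2+4tR.$$

By Lemma 3,

$$\mathbb EM(V)\le J_{\rm sub}\,\mathbb E\sigma(V)\le J_{\rm sub}\big\{2N(v)+W(v)^2+2\sqrt{tR}+4tR\big\}.$$

To compare $\mathbb EM(V)$ with $M(v)$, replace $v_r$ by $V_r$ for $r=1,\dots,p$ in turn. At step $r$, the linear Taylor term has mean zero. The intermediate points lie in $[0,R]^p$ and have $\ell_1$ norm at most $2R+\sum_{i<r}V_i$, a bound that is independent of $V_r$. So (4), with $K=K(R,1)$, gives

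$$|\mathbb EM(V)-M(v)|\le tR\,M_{\rm sub}\,e^{K(2R+1)}\,\mathbb Ee^{K\|V\|_1}.$$

Finally, $\mathbb Ee^{K\|V\|_1}\le\exp\{R(e^{Kt}-1)/t\}\le\exp(e^{KR})$. The lemma follows from $M_{\rm sub}\le J_{\rm sub}$ and $t\le\sqrt{tR}$. $\square$

The examples use one more computation. Put $b(z)=(1+e^{-4z})/2\ge e^{-2z}$ and $\rho(z)=\tanh2z$. For signs $\epsilon,\epsilon'$,

$$e^{-z(\epsilon-\epsilon')^2}=b(z)\{1+\rho(z)\epsilon\epsilon'\}. \tag{5}$$

Consequently, under the law of $(a_r\epsilon_r)_{r\le p}$, with $b_r=b(v_ra_r^2)$ and $\rho_r=\rho(v_ra_r^2)$,

$$\sigma(v)^2=\prod_rb_r^2\,\Big\{\prod_r(1+\rho_r^2)-1\Big\}. \tag{6}$$

### A.2 Proofs of the theorems

*Proof of Theorem 1(i).* Divide $M$ by a constant so that $J_{\rm sub}=1$. Put $u=w/\gamma$, so that $\|u\|_1=B$, and let

$$s=\max\{N(u),\,W(u)^2,\,\|u\|_2\}.$$

Lemma 3 and Assumption 2 give $s\le C\sigma(u)$. It suffices to prove

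$$M(u)\le Cs^{4/5}. \tag{7}$$

Indeed, (7) implies $J(u)\le Cs^{-1/5}\le C\|u\|_2^{-1/5}$. The claim then follows from Lemma 1, since $\|u\|_2=B\|w\|_2/p$ and $\|w\|_2^2\ge p$.

If $s\ge1$, then (7) follows from Lemma 2, so let $s<1$. For $0<t_0\le s$, write $u=u^0+u^1+\dots+u^{j_*}$. Here $u^0$ keeps the entries that are at most $t_0$, and $u^j$ keeps those in $(2^{j-1}t_0,2^jt_0]$. Since $\|u\|_\infty\le\|u\|_2\le s$, we have

$$2^{j_*}\le2s/t_0,\qquad\|u^j\|_1\le2^{1-j}s^2/t_0\quad(j\ge1). \tag{8}$$

Take $t_0=s^{8/5}$. Then $\|u-u^0\|_1\le2s^{2/5}$, so $W(u^0)\le s^{1/2}+4s^{2/5}\le5s^{2/5}$. Also $N(u^0)\le s$. Lemma 4 gives

$$M(u^0)\le Cs^{4/5}.$$

We bound the contribution of each remaining layer by magnifying it. Put $h_j=3^ju^j$ for $1\le j\le j_*$. By (8) and $3/2<2^{2/3}$,

$$\|h_j\|_1\le2(3/2)^js^{2/5}\le4 .$$

Moreover,

$$N(u^0+h_j)\le3^js,\qquad W(u^0+h_j)\le9(3/2)^js^{2/5},\qquad\|u^0+h_j\|_\infty\le6^js^{8/5}.$$

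Use Taylor's formula with (4), the inequality $M(u^0)\ge0$, and Lemma 4 with $R=B+4$. This gives

$$3^j\,\nabla M(u^0)^\top u^j\le M(u^0+h_j)+C\|h_j\|_1^2\le C\big\{3^js+(9/4)^js^{4/5}+6^{j/2}s^{4/5}\big\}.$$

A second use of Taylor's formula now yields

$$\begin{aligned}M(u)&\le M(u^0)+\sum_{j=1}^{j_*}\nabla M(u^0)^\top u^j+C\|u-u^0\|_1^2\\&\le Cj_*s+Cs^{4/5}\Big[1+\sum_{j\ge1}\big\{(3/4)^j+(2/3)^{j/2}\big\}\Big].\end{aligned}$$

Since $j_*\le1+\log_2(1/s)$, this proves (7). $\square$

*Proof of Theorem 1(ii).* Consider Example 1. Multiplying $M$ by a constant does not affect $J(u)/J_{\rm sub}$. By (5), we may therefore take

$$M(v)=\prod_{r}b(v_r)\ \sum_{r\in A}\rho(v_r)\ \sum_{r\in D}\rho(v_r).$$

*The weights.* Let $u$ spread mass $B\delta/(1+\delta)$ evenly over $A$, and mass $B/(1+\delta)$ evenly over $D$. For large $p$, both $u$ and the gradient $g$ are constant on each block and larger on $A$. For $g$, this follows from $|A|<|D|$. By the two-level property, $w=\gamma u$ solves (2) for some $\lambda$.

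Under $P$ the variables are centered and uncorrelated, with variances in $[1/16,1]$. Since $\delta^2/m\le1/p$, we get $N(u)\le\|u\|_2\le Cp^{-1/2}$. The sum $\sum_ru_rX_r^2$ equals $B/16$ under both $P_+$ and $P_-$, and equals $B$ under $U$. Hence $W(u)^2\le B^2p^{-1/2}$.

Lemma 3 gives $\sigma(u)\le Cp^{-1/2}$. As $M(u)\ge c\delta$,

$$J(u)\ge c\,p^{3/10}.$$

*The subsets.* Fix $v=t\mathbf 1_S$, and put $x=t|S\cap A|$ and $y=t|S\cap D|$. We may assume $x,y>0$, since otherwise $M(v)=0$.

Let $\sigma_+$ be the value of $\sigma(v)$ under $P_+$. The Hilbert–Schmidt norm is monotone on positive operators. So the law of total covariance gives

$$\sigma(v)\ge c\big(\sigma_++\|\phi_{P_+}-\phi_{P_-}\|^2\big).$$

Suppose first that $t\le1$. In (6) for $P_+$, we have $\prod_rb_r\ge e^{-(x+y)/4}$. Since $t\ge x/m$, we also have $\sum_r\rho_r^2\ge ct^2|S|\ge c\,xy/m$. Evaluating the embeddings at the origin gives

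$$\|\phi_{P_+}-\phi_{P_-}\|\ge2e^{-(x+y)/16}\,\big|\sinh\{(x-\delta y)/32\}\big| .$$

Therefore

$$\sigma(v)\ge c\,e^{-(x+y)/4}\big\{\sqrt{xy/m}+(x-\delta y)^2\big\}.$$

The function $\log b$ is convex, with $b(0)=1$ and $b(1)<e^{-1/2}$. Thus $b(t)\le e^{-t/2}$ and $M(v)\le4xy\,e^{-(x+y)/2}$. It follows that

$$J(v)\le\frac{C\,xy\,e^{-y/4}}{\sqrt{xy/m}+(x-\delta y)^2}.$$

If $x\le2\delta y$, this is at most $Cye^{-y/4}\sqrt{m\delta}\le Cm^{1/3}$. If $x>2\delta y$, it is at most $Cy/x\le C/\delta=Cm^{1/3}$.

Now suppose $t>1$. For $r\in S$, we have $b_r^2(1+\rho_r^2)\ge1/2$ and $\rho_r\ge\tanh(1/16)$. So (6) gives $\sigma_+\ge c\,2^{-|S|/2}$. Also $M(v)\le|S|^2b(1)^{|S|}$ and $b(1)<2^{-1/2}$, so $J(v)\le C$.

Hence $J_{\rm sub}\le Cm^{1/3}\le Cp^{1/5}$, and Lemma 1 completes the proof. $\square$

*Proof of Theorem 2.* Hoeffding's identity expresses $\operatorname{Cov}(f_1(X_r),f_2(X_{r'}))$ as the integral of $f_1'(x)f_2'(y)$ against the difference in Assumption 3. That difference has constant sign, also when $r=r'$. Hence $|\operatorname{Cov}(\bar X_r^2,\bar X_{r'}^2)|\le16|\Sigma_{rr'}|$. By Cauchy–Schwarz,

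$$W(v)^2\le16\|v\|_1N(v)\qquad(v\ge0).$$

The term $W^2$ can therefore be dropped from Lemma 4.

Keep $u$, $s$ and the normalization $J_{\rm sub}=1$ from the proof of Theorem 1(i). If $s\ge1/2$, then Lemma 2 gives $M(u)\le Cs$. Otherwise, use (8) with $t_0=s^2$. Then $M(u^0)\le Cs$ and $\|2^ju^j\|_1\le2$. Put

$$\varphi_j(z)=M(u^0+\dots+u^{j-1}+z\,2^ju^j).$$

For $z\in[0,1]$, the argument has $N\le2^js$ and sup norm at most $4^js^2$. So $0\le\varphi_j\le C2^js$ on $[0,1]$.

Lemma 2 with $H=8$ gives $|\varphi_j|\le C$ on the complex disc $|z|\le4$. Let $\pi_j$ be the Taylor polynomial of $\varphi_j$ at $0$, of degree $k=\lceil\log_2(1/s)\rceil$. Then both $|\varphi_j-\pi_j|$ and $|\varphi_j'-\pi_j'|$ are at most $Cs$ on $[0,1]$.

Markov's polynomial inequality states that $\max_{[0,1]}|\pi_j'|\le2k^2\max_{[0,1]}|\pi_j|$. Hence $|\varphi_j'|\le Ck^22^js$ on $[0,1]$. As $j_*\le k+1$,

$$M(u)=M(u^0)+\sum_{j=1}^{j_*}\{\varphi_j(2^{-j})-\varphi_j(0)\}\le Ck^3s .$$

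Since $B/\sqrt p\le s\le C\sigma(u)$, we get $J(u)\le C(\log p)^3$. Lemma 1 gives the upper bound.

The lower bound uses the classical gap between $\ell_2$ and weak $\ell_2$. Take $F,G=(1\pm p^{-1}\sum_rr^{-1/4}x_r)U$. By (5) and (6), up to a factor that does not depend on $v$,

$$J(v)=\frac{\sum_rr^{-1/2}\rho(v_r)}{\{\prod_r(1+\rho(v_r)^2)-1\}^{1/2}}.$$

At $v=t\mathbf 1_S$, this is at most $|S|^{-1/2}\sum_{r\in S}r^{-1/2}\le2$. For $u_r\propto r^{-1/2}$ with $\|u\|_1=B$, the denominator is at most $C\|u\|_2$. Thus $J(u)\ge c(\sum_r1/r)^{1/2}\ge c\sqrt{\log p}$. $\square$

*Proof of Theorem 3.* Lemma 2 with $R=B$ and $H=0$ reads

$$M(u)\le\prod_r(1+Ku_r)\ \mathbb EM(T\mathbf 1_S),$$

where $(S,T)$ is the output of Algorithm 1. This proves the first claim, and gives $\log\Gamma(B)\le KB=O(B^{3/2})$.

For the lower bound, take $p=2\ell+1$ and $0<h\le1/\ell$. Let $\nu_0=(\delta_h-\delta_0)^{*\ell}$, where $\delta_x$ is a point mass, and let $\nu_1(dx)=x\,dx$ on $[-1,1]$. The signed measure $\nu_0\otimes\nu_1^{\otimes2\ell}$ has total mass zero, so it is a multiple of some $F-G$. Up to a constant factor,

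$$M(v)=m_0(v_1)\prod_{r\ge2}m_1(v_r),\qquad m_i(t)=\iint e^{-t(x-x')^2}d\nu_i\,d\nu_i .$$

With $Z$ standard normal, $m_0(t)=\mathbb E\{2\sin(h\sqrt{t/2}\,Z)\}^{2\ell}$. Put $c_h=(2h^2)^\ell\,\mathbb EZ^{2\ell}$. Then $m_0(t)\le c_ht^\ell$, and $m_0(t)/c_h\to t^\ell$ as $h\to0$.

For $m_1$, we use Young's convolution inequality from above, and the linear term in the expansion of $e^{2txx'}$ from below:

$$m_1(t)\le2t^{-1/2}\ \ (t>0),\qquad m_1(t)\ge2t\Big(\int_{-1}^1x^2e^{-tx^2}dx\Big)^2\ge\frac t9\ \ (t\le1). \tag{9}$$

Since $m_0(0)=m_1(0)=0$, only the full subset has positive MMD. Thus $M_{\rm sub}\le4^\ell c_h$.

Take $\ell=\lfloor B^{3/2}/200\rfloor$, with $B$ so large that $B\le4\ell$. Let $u=(B/2,B/(4\ell),\dots,B/(4\ell))$. For small $h$,

$$\frac{M(u)}{M_{\rm sub}}\ge\frac12\Big(\frac{B^3}{10368\,\ell^2}\Big)^{\ell}\ge\frac{e^\ell}2 .$$

This proves $\log\Gamma(B)\asymp B^{3/2}$.

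For the Laplacian kernel, use $e^{-\sqrt x}=\mathbb Ee^{-\Lambda x}$ with $\Lambda=1/(2Z^2)$. Its squared MMD is therefore $\mathbb EM(\Lambda v)$. Take $\ell=1$ in the construction above. Then every subset, at every bandwidth, has squared MMD at most $8h^2$.

Let $u=B(1,h^2,h^2)/(1+2h^2)$. For small $h$, the event $\Lambda u_2\in[1/2,1]$ has probability at least $ch$. On this event,

$$M(\Lambda u)=2(1-e^{-\Lambda u_2})\,m_1(\Lambda u_2)^2\ge c.$$

The ratio is thus at least $c/h$, which is unbounded as $h\to0$. $\square$

*Proof of Theorem 4.* Consider Example 2 with $d$ large. Any two variables are independent or equal, so Assumption 3 holds. Let $v_1,\dots,v_q$ be the entries of $v$ on the signs, and let $s_i$ be its total on the copies of $Z_i$. Then

$$M(v)=4\prod_{i\le q}\frac{b(v_i)\rho(v_i)\,m_1(s_i)}4 . \tag{10}$$

(i) Take all the signs and one copy of each $Z_i$, with $t=1$. This subset has $J\ge M\ge c$.

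Next, let $w^\circ$ give weight $p/(2q)$ to each sign and $p/(2qd)$ to each copy. Then $J(w^\circ/\gamma)\ge M(w^\circ/\gamma)\ge c$. Any solution of (1) has $M\ge M(w^\circ/\gamma)-\lambda p^2$, which is at least $c/2$ for small $\lambda$.

At $\mathbf 1/\gamma$, the gradient of $\log M$ equals $4/(e^{4B/p}-1)\asymp p$ on the signs. It has a common bounded value on the copies. By the two-level property, $w^\circ$ solves (2) for some $\lambda$. Lemma 1 now gives (i).

(ii) In all four programs, the unpenalized objective depends on the weights of the copies of $Z_i$ only through their sum. Strict convexity of the penalty forces these weights to be equal. By (10), a threshold set therefore has $M=0$ unless it contains every variable.

Consider the full set, and put $s=td$. Let $\kappa(s)$ be the $L^2$ norm of

$$\tfrac12\big\{e^{-s(Z_1-Z_1')^2}-e^{-s(Z_1+Z_1')^2}\big\}.$$

Project $k_{t\mathbf 1}$ onto the functions that do not depend on the signs and are odd in every $Z_i$ and $Z_i'$. Such functions are doubly centered, so $\sigma(t\mathbf 1)\ge\{b(t)\kappa(s)\}^q$.

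Cauchy–Schwarz gives $m_1(s)\le C\kappa(s)$. For $s\ge1$, restricting the integral to $Z_1,Z_1'\in[1/2,1]$ gives $\kappa(s)^2\ge cs^{-1/2}$. With (9), these bounds show that $m_1(s)/\kappa(s)\le Cs^{-1/4}$ for all $s>0$. Since $\rho(t)\le2t^{1/4}$,

$$J(t\mathbf 1)\le C\{\rho(t)\,(td)^{-1/4}\}^q\le Cd^{-q/4}.$$

As $d\asymp p$, Lemma 1 gives (ii). $\square$
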